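# A Square-Root Barrier for Compressed Sensing Tomography in Planar Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing suggests that $k$ congested links among $n$ can be identified from about $k\log n$ end-to-end delays. We ask how much of this saving survives when the network is planar and routing is consistent, as it is along unique shortest paths. If the boundary nodes lie on the outer face, every decoder needs $\Omega(\min\{k\sqrt n,\ n/\log^2 n\})$ probe paths. Once $k\ge\sqrt n$, sparsity therefore saves at most a factor $O(\log^2 n)$. With boundary nodes placed anywhere, the bound $\Omega(k\sqrt n)$ holds for $k\le n^{1/22}$. Conversely, on a suitably weighted square grid, $O(k^{10}\sqrt n\log^2 n)$ shortest paths determine every exactly $k$-sparse delay vector. The optimal power of $k$ remains open.**

## I. Introduction

Delay tomography infers the state of links from probes exchanged between boundary nodes. With $n$ links and $r$ probe paths, the observations are

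$$\mathbf y=\mathbf R\mathbf x, \tag{1}$$

where $\mathbf R$ is the $r\times n$ binary routing matrix and $\mathbf x$ lists the link delays. Firooz and Roy [1], [2] treat $\mathbf R$ as a compressed sensing matrix. They give expansion conditions for recovering a sparse $\mathbf x$ and, for one congested link, an integer program for selecting few paths. Their paths are predetermined, typically shortest paths, and their regime of interest is $r\ll n$.

The closest earlier bounds on $r$ fall into two groups:

- **Freely chosen paths:** On sufficiently well-connected graphs, $O(k\log n)$ random walks identify $k$ congested links [3]. Boolean measurements are treated similarly in [4].
- **Consistent paths:** If paths never separate and meet again, then $r$ of them can identify only $O(r^2)$ network elements [5]. This gives $r=\Omega(\sqrt n)$, with no dependence on $k$.

These bounds leave open whether the cost of consistent routing is added to the cost of sparsity or multiplied by it. We show that in planar networks the costs multiply.

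The obstruction is already visible in the five-link example of [1], whose routing matrix is

$$\mathbf R=\begin{bmatrix}1&0&1&1&0\\0&1&1&0&1\\1&1&0&0&0\\0&0&0&1&1\end{bmatrix}. \tag{2}$$

Its null vector $(1,-1,0,-1,1)^t$ is supported on the four links that leave the central link $l_3$. Every probe uses one positive and one negative link. We find the same pattern, with $l_3$ replaced by a short path, in every planar network that is probed too economically.

This paper proves the following for planar networks with consistent routing:

- With boundary nodes on the outer face, $k$-identifiability requires $r=\Omega(\min\{k\sqrt n,\ n/\log^2n\})$ (Theorem 8). Nothing is assumed about degrees, weights, link loads or the decoder. The bound is tight for $k=1$, and tight within $O(\log^2n)$ for $k\ge\sqrt n$.
- With boundary nodes anywhere, it requires $r=\Omega(\min\{k\sqrt n,\ n^{6/11}\})$ (Theorem 9).
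- A suitably weighted grid is $k$-identifiable from $O(k^{10}\sqrt n\log^2n)$ unique shortest paths between perimeter nodes (Theorem 11). This concerns exactly sparse delays, and we do not claim that linear programming decodes them.

### A. Model and definition

The network $N(V,E)$ is a simple graph drawn in the plane without crossings. It has $n\ge2$ links and no isolated nodes. The $r$ probe paths, called *routes*, are simple paths between boundary nodes. All implied constants are absolute.

**Definition 1.** *Routing is consistent if any two routes containing nodes $u$ and $v$ follow the same subpath between them. For $k\ge1$, the network is $k$-identifiable if distinct nonnegative vectors with at most $k$ nonzero entries give distinct observations in Eq. (1).*

Unique shortest paths are consistent, and we assume consistency throughout. The notion of identifiability in [1] implies ours, so the lower bounds apply to it.

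In a $k$-identifiable network, every nonzero null vector of $\mathbf R$ has more than $k$ nonzero entries, as one sees by comparing its positive and negative parts. Conversely, it suffices that each has more than $2k$.

Identifiability also makes the columns of $\mathbf R$ distinct and nonzero. Hence, at each interior node of a route, some other route begins or ends its single run of shared links. As in [5], it follows that

$$\text{every route has at most } 2r \text{ nodes, and } n\le 2r^2. \tag{3}$$

Section II constructs sparse null vectors. Section III derives the lower bounds and gives the grid construction. Section IV lists what remains open.

## II. Sparse Null Vectors and Network Identifiability

Until Section III-C, the network is assumed to be $k$-identifiable.

### A. Routing Matrix and Plane Graph

We first enlarge the drawing. Prolong every route at both ends by a new link to a new leaf. At each node $x$ where a route originally ended, add a *guard*: a route leaf–$x$–leaf whose two new links are consecutive around $x$.

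There are now at most $3r$ routes. They are consistent, and each ends at two leaves of its own. If the boundary nodes lie on the outer face, we draw the new links there and put the leaves on a circle enclosing $N$.

A *subroute* is an oriented subpath of a route. A route $P$ *touches* a subroute $U$ if it meets $U$, avoids both end nodes of $U$, and leaves $U$ by two links on the same side. A subroute is *clean* if no route touches it.

If $P$ touches $U$, it touches every subroute containing $U$, with the same intersection. Thus subpaths of clean subroutes are clean. A guard at $x$ and any other route through $x$ touch each other, so no clean subroute has a guarded node in its interior.

A *corner* at $v\in V$ is a pair $(b,b')$ of links at $v$ such that $b'$ immediately follows $b$ clockwise. Every node of $V$ has degree at least two in the enlarged graph, and there are at least $2n$ corners.

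The *stem* of a corner is a longest path $W$ ending at $v$ such that $Wb$ and $Wb'$ are both clean subroutes. Ties are broken arbitrarily, and the one-node path $v$ always qualifies. A stem contains no new leaf, since only one route reaches a leaf.

A corner with stem $W$ is *bad* if one of the following holds, and *good* otherwise.

1) One of $Wb$, $Wb'$ cannot be prolonged backwards to a longer clean subroute.
2) For some link $h$, one of $hWb$, $hWb'$ is an inclusion-minimal non-clean subroute.

We use the following observation twice. By consistency, any $\ell$ subroutes starting at the same node form a rooted tree with at most $\ell$ leaves. Say that a corner *opens* in this tree if both its links lead from its node to children. A node with $c\ge1$ children has at most $c-1$ opening corners, or $c$ if it is the root. Summing over nodes,

$$\text{at most } \ell \text{ corners open in the tree.} \tag{4}$$

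### B. Null Vectors

Every good corner reproduces the pattern found in Eq. (2).

**Lemma 1.** *Let $W$ be the stem of a good corner. All links leaving $W$ belong to $E$, and $\mathbf R$ has a null vector equal to $\pm1$ on these links and zero elsewhere.*

*Proof:* Let $W$ run from $u$ to $v$. Every link lies on a route, so by consistency a link with both ends on $W$ belongs to $W$. List the links leaving $W$ in cyclic order as $h_1=b,h_2,\dots,h_d=b'$. A route meeting $W$ uses exactly two of them, $h_p$ and $h_q$ with $p<q$. Call $(p,q)$ its *type*.

Let $i$ be the least index for which $h_iWb$ is a clean subroute. Let $j$ be the greatest index for which $h_jWb'$ is a clean subroute. Both exist because the corner is good, and $i\ne j$ because $W$ is longest. Since $W$ is the interior of a clean subroute, it contains no guarded node. Hence all the links $h_p$ belong to $E$.

A route that meets $W$ and contains an end node of $h_iWb$ must use $h_i$ or $h_1$, by consistency. Any other route meeting $W$ leaves this clean subroute on opposite sides. The same reasoning applies to $h_jWb'$. Thus every type satisfies

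$$(p=1\ \text{ or }\ p\le i\le q)\quad\text{and}\quad(q=d\ \text{ or }\ p\le j\le q). \tag{5}$$

The type $(1,i)$ occurs, so $j<i$. We claim that every type has $p\le j<q$.

Suppose $q\le j$. Then Eq. (5) forces $(p,q)=(1,j)$, so $h_jWb$ is a subroute. It is not clean, since $j<i$. Both $h_jW$ and $Wb$ are clean, so it is minimal non-clean. This contradicts goodness.

Suppose $p>j$. Then Eq. (5) forces $q=d$ and $p\le i$. The link $h_p$ lies between $h_j$ and $h_i$, so it is attached at $u$. Hence $h_pWb'$ is a subroute, and it is not clean, since $p>j$.

A route touching $h_pW$ would avoid both $v$ and $h_p$. By Eq. (5), its type $(p',q')$ would satisfy $p'\le j<p<q'$. It would then leave on opposite sides, which is impossible for a touching route. So $h_pW$ is clean, and $h_pWb'$ is minimal non-clean. This is again a contradiction, and the claim follows.

Assign $+1$ to $h_1,\dots,h_j$ and $-1$ to $h_{j+1},\dots,h_d$. By the claim, every route sums to zero. ∎

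Let $K$ be the number of inclusion-maximal clean subroutes and $M$ the number of inclusion-minimal non-clean subroutes.

**Lemma 2.** *There are at most $3K+2M$ bad corners. The stem of each contains the whole intersection of two touching routes.*

*Proof:* The last link of a subroute belongs to at most two corners at its starting node. Hence condition 2 accounts for at most $2M$ corners.

For condition 1, suppose first that neither $Wb$ nor $Wb'$ has a clean backward prolongation. Both are then prefixes of maximal clean subroutes starting at the first node $u$ of $W$. The corner opens in the tree of all maximal clean subroutes starting at $u$. Summing Eq. (4) over $u$ gives at most $K$ such corners.

Suppose next that only one of the two, say $Wb$, has no clean backward prolongation. It is a prefix of a maximal clean subroute $U$. Since $W$ does have such a prolongation, $Wb$ is the shortest prefix of $U$ without one. Each $U$ therefore accounts for at most two such corners.

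Finally, under either condition some subroute $hWb$ or $hWb'$ is not clean. A route touching it meets a route containing it only within $W$. ∎

To show that some of these null vectors are sparse, we prove that a small set of nodes cannot meet many stems. The proof adapts the sampling proof of the crossing lemma [6].

**Lemma 3.** *For any set $Z\subseteq V$ of $z$ nodes, $O(r+z+(rz)^{2/3})$ corners have a stem meeting $Z$.*

*Proof:* Assume $z\ge1$. Cut all routes at the nodes of $Z$, and let $\tau$ be the number of distinct segments obtained.

If a stem meets $Z$, let $x$ be its last node in $Z$. Its corner opens in the tree of segments starting at $x$. By Eq. (4), there are at most $2\tau$ such corners.

At most $6r$ segments contain a new leaf. The other $\tau'$ segments form a simple graph on $Z$, by consistency. Say that two of them *conflict* if they meet and have four distinct ends.

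Fix a containing route for each segment, and let $S\subseteq P$ and $T\subseteq Q$ conflict. They share a node outside $Z$. If $P\cap Q$ contained an end of $S$, then $T$ would follow $S$ to that end and stop there. So $P\cap Q$ lies in the interior of $S$, and likewise of $T$. The two routes therefore determine the two segments, and there are at most $9r^2$ conflicts.

Keep each node of $Z$ independently with probability $p$, and take the induced graph. Delete one edge from each surviving conflict. In what remains, edges without a common end are drawn disjointly. The Hanani–Tutte theorem [7] states that a graph is planar if it can be drawn with every two such edges crossing an even number of times. It applies after a small perturbation, so taking expectations in Euler's bound gives

$$p^2\tau'-9p^4r^2\le 3pz .$$

Choosing $p=\min\{1,(z/r^2)^{1/3}\}$ proves the lemma. ∎

**Theorem 4.** *If a $k$-identifiable planar network with consistent routing has at most $n$ bad corners, then $r=\Omega(\min\{k\sqrt n,\ n\})$.*

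*Proof:* At least $n$ corners are good. By Lemma 1, more than $k$ links of $E$ leave the stem of each. The degrees in $N$ along such a stem therefore sum to more than $k$.

Put each $x\in V$ into $Z$ independently with probability $\min\{1,\deg_N(x)/k\}$. Then $\mathbb E|Z|\le 2n/k$, and the stem of each good corner meets $Z$ with probability at least $1-1/e$. Lemma 3 and concavity give

$$n=O\big(r+n/k+(rn/k)^{2/3}\big).$$

This proves the theorem when $k$ exceeds a suitable constant. For smaller $k$, use Eq. (3). ∎

## III. Minimum Number of Paths

It remains to show that bad corners are rare when routes are few. Thicken the nodes into disjoint discs and the links into bands. Draw each route as a simple curve passing through its discs and bands in order. We take the curves in general position, so all intersections are crossings of two curves.

**Lemma 5.** *The curves can be drawn so that any two cross at most once. The curves of touching routes are then disjoint.*

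*Proof:* We use the standard uncrossing argument. Take a drawing with the fewest crossings, and suppose two curves cross twice. By consistency, they traverse the same discs and bands between the two crossings. Exchange these portions, separate the curves at both points, and erase any loops. This reduces the number of crossings, a contradiction.

For touching routes, the four ends of the curves do not alternate around the thickened common subpath. Their number of crossings is therefore even, and hence zero. ∎

Fix such a drawing.

### A. Boundary Nodes on the Outer Face

Here all curves end on the enclosing circle. Choose two points of the circle that are not leaves. Let $A$ be a family of routes with both ends in one of the resulting arcs, and $B$ a family with both ends in the other. We call $(A,B)$ a *separated pair*. Its *contacts* are the nodes lying on both a route of $A$ and a route of $B$.

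**Lemma 6.** *The contacts can be linearly ordered so that any subpath of a route in $A\cup B$ containing two contacts also contains every contact between them.*

*Proof:* A curve of $A$ and a curve of $B$ have non-alternating ends, so by Lemma 5 they are disjoint. Join the ends of each family along its arc. This gives two disjoint connected sets $\widehat A$ and $\widehat B$.

In the disc of each contact, choose a *bridge*: an arc from a curve of $A$ to a curve of $B$ that otherwise avoids both sets. By closely following the outline of $\widehat A$, we obtain a simple curve $\gamma$ with ends on the circle that separates $\widehat A$ from $\widehat B$ and crosses each bridge exactly once. Order the contacts along $\gamma$.

Suppose $x_1<x_2<x_3$, and a subroute $U$ joins $x_1$ to $x_3$ without containing $x_2$. Any route through $x_2$ meets $U$ in at most one subpath, so one of its halves starting at $x_2$ avoids $U$.

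Choose such halves for the two curves at the ends of the bridge at $x_2$. Together with the bridge, they form an arc with ends on the circle that crosses $\gamma$ exactly once and avoids the thickened $U$. This arc separates the discs of $x_1$ and $x_3$, although $U$ joins them, a contradiction. ∎

Thus the contacts on each route of $A\cup B$ form an interval, which the route visits monotonically.

The next proof charges touchings to extreme contacts and uses recursive halving. Both devices appear in Ackerman and Keszegh's proof [8, Sec. 4.1] of a tangency bound of Pach and Sharir [9]. Here routes may share long stretches, and many may touch at one node.

**Lemma 7.** *If the boundary nodes lie on the outer face, then $K+M=O(r\log^2(2r))$.*

*Proof:* *Covering the touching pairs.* Number the leaves $1,\dots,\ell$ around the circle and halve this interval recursively. Each halving uses a gap between consecutive leaves. A leaf *owns* the gaps that halve intervals containing it, and also the gap between $\ell$ and $1$. Between any two leaves in the numbering there is a gap that both own. A route owns the $O(\log 2r)$ gaps owned by its ends.

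For every two gaps, form the separated pair consisting of the routes that own both gaps and have both ends on one side. Summing over these pairs,

$$\sum(|A|+|B|)=O(r\log^2(2r)). \tag{6}$$

Two touching routes have disjoint curves, so their ends $\{a,b\}$ and $\{c,d\}$ do not alternate. If $a<b<c<d$, use the gap between $\ell$ and $1$ and a common gap between $b$ and $c$. If $a<c<d<b$, use common gaps between $a$ and $c$ and between $d$ and $b$. Hence any two touching routes lie on opposite sides of one of our separated pairs.

*Counting $M$.* Let $U$ be a minimal non-clean subroute of a route $Q$, touched by $P$. Then $U$ is $P\cap Q$ with one link of $Q$ added at each end. Choose a separated pair with $P$ and $Q$ on opposite sides. All nodes of $P\cap Q$ are contacts.

Suppose $P\cap Q$ contains an extreme contact of $Q$. For fixed $Q$ and a fixed extreme contact, such intersections are nested. By minimality they yield at most one $U$, up to orientation.

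Otherwise $Q$ has contacts on both sides of $P\cap Q$. The contacts of $P$ form an interval, so they are exactly the nodes of $P\cap Q$. The two added links lead toward the neighboring contacts in the order, and consistency determines them. So $P$ determines $U$, up to orientation.

Each separated pair therefore contributes $O(|A|+|B|)$ to $M$.

*Counting $K$.* Let $U$ be a maximal clean subroute of an oriented route $Q$. At most $6r$ such subroutes end at a new leaf.

In all other cases, adding the next link of $Q$ gives a subroute touched by some route $P$. Then $P\cap Q$ lies in $U$ and ends at the last node $x$ of $U$. Choose a separated pair with $P$ and $Q$ on opposite sides.

Suppose $U$ starts strictly before the first contact of $Q$. For a fixed separated pair and oriented $Q$, there is at most one such $U$. Indeed, two of them would end at different nodes, by maximality. The later one would contain in its interior the intersection $P\cap Q$ associated with the earlier one, and would not be clean.

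Otherwise $U$ lies on $Q$ between its first contact and $x$. The node $x$ is an end of the intersection of two contact intervals, so it is an extreme contact of $P$ or $Q$. Fix $x$ and the side of the contact order from which $Q$ approaches it. By Lemma 6 and consistency, all the resulting subroutes are nested, so only one is maximal.

Each separated pair thus contributes $O(|A|+|B|)$ to $K$. Equation (6) completes the proof. ∎

**Theorem 8.** *Every $k$-identifiable planar network with consistent routing and boundary nodes on the outer face satisfies*

$$r=\Omega\big(\min\{k\sqrt n,\ n/\log^2n\}\big). \tag{7}$$

*Proof:* Suppose $r\le cn/\log^2n$ for a small enough constant $c$. By Lemmas 2 and 7, at most $n$ corners are bad. Theorem 4 then applies. ∎

Any $k$-identifying family of routes contains one of size at most $n$, namely a basis of the rows of $\mathbf R$. So for $k\ge\sqrt n$, Eq. (7) determines the minimum number of paths within a factor $O(\log^2n)$ on *every* network it covers.

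For $k=1$, take the rows and columns of a square grid, together with the staircases that step up when $x+y$ is even and right otherwise. These $O(\sqrt n)$ routes are consistent. Every link lies on two of them, and no two links lie on the same two. Thus Eq. (7) is attained, by a $(2,2,\tfrac14)$-expander in the sense of [1].

### B. Boundary Nodes in Arbitrary Positions

We use the following result [8, Theorem 2]. If any two of $\ell$ Jordan arcs have at most one common point, and no three share a point, then $O(\ell^{5/3})$ pairs of them are tangent.

**Theorem 9.** *Every $k$-identifiable planar network with consistent routing satisfies $r=\Omega(\min\{k\sqrt n,\ n^{6/11}\})$. In particular, $r=\Omega(k\sqrt n)$ for $k\le n^{1/22}$.*

*Proof:* Put $\Lambda=2r^{1/4}$, and let $Y_0$ be the set of nodes on more than $\Lambda$ routes. By Eq. (3), $|Y_0|=O(r^2/\Lambda)=O(r^{7/4})$.

Consider the intersections of touching routes that avoid $Y_0$, and let $Y_1$ be an inclusion-minimal node set meeting all of them. For each $y\in Y_1$, one of these intersections, $P_y\cap Q_y$, contains $y$ and no other node of $Y_1$. In particular, the pairs $\{P_y,Q_y\}$ are distinct, and $y\notin Y_0$.

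Keep each route independently with probability $1/\Lambda$. With probability at least $1/(4\Lambda^2)$, the kept routes through $y$ are exactly $P_y$ and $Q_y$. Their curves are disjoint by Lemma 5, and we can pull them into a tangency inside the disc of $y$. Doing this for all such $y$ gives a family to which [8] applies. Taking expectations,

$$|Y_1|/(4\Lambda^2)=O\big((r/\Lambda)^{5/3}\big),$$

so $|Y_1|=O(r^{7/4})$.

By Lemma 2, the stem of every bad corner meets $Y_0\cup Y_1$. Lemma 3 bounds the number of bad corners by $O(r^{11/6})$. This is at most $n$ when $r\le cn^{6/11}$ for a small constant $c$, and Theorem 4 then applies. ∎

### C. Selecting Paths on a Grid

We now show that, for each fixed $k$, the factor $\sqrt n$ is correct up to logarithms. Take the grid on $\{0,\dots,m\}^2$, with $n=2m(m+1)$ links and its perimeter as boundary.

Let $\varphi$ be the golden ratio, and let the *threshold* $\theta_t$ be the fractional part of $t\varphi+\frac12$. We need three standard facts:

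- (a) $|\theta_t-\theta_{t'}|\ge 1/(3|t-t'|)$ for $t\ne t'$.
- (b) Any $g$ consecutive thresholds meet every closed subinterval of $[0,1]$ of length $\min\{1,3/g\}$.
- (c) For $|t|\le2m+1$, the distance from $\theta_t$ to $\{0,1\}$ is at least $1/(36m)$.

Facts (a) and (c) follow from $|q\varphi-p|\ge1/(3q)$ for integers $p$ and $q\ge1$. For (b), approximate $\varphi$ within $1/(2q^2)$ by a reduced fraction with Fibonacci denominator $q\in(g/2,g]$.

An *$\alpha$-staircase* is a two-way infinite path in $\mathbb Z^2$ that steps up at $(x,y)$ if $\theta_{x+y}<\alpha$, and right otherwise. This is the ordering construction of consistent digital segments [10]. *Mirror staircases* are the images of staircases under $x\mapsto m-x$. For each $\alpha$, the two families cut out $O(m)$ paths of the grid, all with ends on the perimeter.

Let $t(e)$ and $t'(e)$ be the minima of $x+y$ and $m-x+y$ over the ends of a link $e$. Give $e$ the weight

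$$1\pm\varepsilon(\theta_{t(e)}+\theta_{t'(e)}), \tag{8}$$

with $+$ for vertical links and $-$ for horizontal links. For small $\varepsilon>0$, shortest paths are monotone.

Along an up-right path, the $\theta_{t'}$ terms telescope to a function of the ends. The $\theta_t$ terms are uniquely minimized by stepping up at the smallest thresholds, as a staircase does. So staircases are unique shortest paths in the grid. By symmetry, so are mirror staircases.

Extend a link vector $\mathbf w$ by zero outside the grid. For the unit square with lower left corner $(x,y)$, put

$$f(x+y+1,\,y)=w_{\rm bottom}+w_{\rm right}-w_{\rm top}-w_{\rm left}.$$

Suppose that $f$ and its mirror analogue both vanish. Then opposite sides of every square have equal values, so $\mathbf w=\mathbf 0$.

As is usual in discrete tomography [11], we encode line sums by polynomials. Call the Laurent polynomial $f_t=\sum_y f(t,y)\zeta^y$ a *layer*. Let $t_1<\dots<t_s$ index the nonzero layers. Put

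$$h_t(\alpha)=\#\{t': t_1\le t'<t,\ \theta_{t'}<\alpha\},$$

$$F_t(\alpha)=\sum_{t_1\le t'\le t}f_{t'}\,\zeta^{-h_{t'}(\alpha)},\qquad F=F_{t_s}. \tag{9}$$

Each coefficient of $F(\alpha)$ sums $f$ over the squares between two neighboring $\alpha$-staircases. Interior links cancel, so it equals the difference of their two measurements. Thus $\mathbf w$ is detected whenever $\alpha$ lies in

$$D(f)=\{\alpha\in[0,1]:F(\alpha)\ne0\}.$$

For measurable $S\subseteq[0,1]$, let $\sigma(S)$ be the supremum of $|S\cap I|/|I|$ over intervals $I=[0,\eta]$ and $I=[1-\eta,1]$ with $0<\eta\le1$. This function is monotone and subadditive.

**Lemma 10.** *If $f$ has $s\ge1$ nonzero layers, then $\sigma(D(f))\ge s^{-9}$.*

*Proof:* We use induction on $s$, the case $s=1$ being clear. Put $G=t_s-t_1$. The thresholds $\theta_t$ with $t_1\le t<t_s$ divide $[0,1]$ into cells on which $F$ is constant. We may assume that $F$ vanishes on the first and last cells, since otherwise $\sigma(D(f))=1$.

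Call such a threshold *live* if $F_t(\theta_t)\ne0$. As $\alpha$ increases past $\theta_t$, the sum $F_t$ is unchanged and all later terms are multiplied by $\zeta^{-1}$. This has two consequences:

- $F$ cannot vanish on both sides of a live threshold.
- If some partial sum vanishes on exactly one side of a threshold, that threshold is live.

Fix $i<s$. Let $g=t_{i+1}-t_i$ and $S=\{\alpha:F_{t_i}(\alpha)\neq0\}$. We claim that

$$\sigma(D(f))\ge \frac{g}{57G}\,\sigma(S). \tag{10}$$

By (b), every $\alpha\in S$ is within $3/g$ of some $\theta_t$ with $t_i\le t<t_{i+1}$. If $\theta_t\in S$, it is live. Otherwise a boundary point of $S$ lies between $\alpha$ and $\theta_t$, and that point is a live threshold. So every point of $S$ is within $3/g$ of a live threshold.

Suppose $|S\cap[0,\eta]|=\rho\eta>0$, and put $\eta'=\eta+3/g$. The number $L$ of live thresholds in $[0,\eta']$ satisfies $L\ge1$ and $6L/g\ge\rho\eta$. Hence $L\ge\rho g\eta'/9$.

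By (a), these thresholds adjoin disjoint open subintervals of $D(f)$, each of length $1/(6G)$. All of them lie in $[0,\min\{1,19\eta'/18\}]$, because $\eta'\ge3/G$. The density of $D(f)$ in that interval is therefore at least $\rho g/(57G)$. The other end of $[0,1]$ is treated in the same way, which proves Eq. (10).

The gaps $t_{i+1}-t_i$ sum to $G$, and $\sum_{q\ge2}q^{-2}<1$. So for some $q\ge2$, each of the $q-1$ largest gaps is at least $G/q^2$. These gaps split the layers into $q$ groups, and one group $f'$ has at most $s/q$ layers. By induction, $\sigma(D(f'))\ge(q/s)^9$.

The contribution of $f'$ to $F$ is nonzero exactly on $D(f')$, and it is the difference of two partial sums. One of them is therefore nonzero on a set $S$ with $\sigma(S)\ge(q/s)^9/2$. If that sum is $F$, we are done. Otherwise it is followed by a chosen gap, and Eq. (10) gives

$$\sigma(D(f))\ge \frac{q^7}{114\,s^9}\ge s^{-9}.\qquad ∎$$

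**Theorem 11.** *For every $k\ge1$, the square grid with the weights in Eq. (8) is $k$-identifiable from $O(k^{10}\sqrt n\log^2n)$ unique shortest paths between perimeter nodes.*

*Proof:* Choose an integer $i\in[0,\log_2(36m)]$ and an end of $[0,1]$ uniformly at random. Choose $\alpha$ uniformly within distance $2^{-i}$ of that end. Probe all $\alpha$-staircases and their mirrors.

A nonzero $\mathbf w$ supported on at most $2k$ links gives, in at least one orientation, a nonzero $f$ with at most $4k$ nonzero layers. By (c), the supremum defining $\sigma(D(f))$ is attained at some $\eta\ge1/(36m)$. Rounding $\eta$ up to a power of two loses at most a factor of two in density. By Lemma 10, one draw detects $\mathbf w$ with probability at least

$$p=\frac{(4k)^{-9}}{4\,(1+\log_2(36m))} .$$

Make $T=\lceil32k\ln n/p\rceil$ independent draws, and fix a set of $\min\{2k,n\}$ links. The undetected vectors supported on this set form a subspace. While it is nonzero, each draw lowers its dimension with conditional probability at least $p$. By the Chernoff bound, it remains nonzero with probability at most $e^{-Tp/8}\le n^{-4k}$.

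There are at most $n^{2k}$ such sets, so some choice of the draws detects every nonzero $2k$-sparse vector. It uses $O(mT)=O(k^{10}\sqrt n\log^2 n)$ paths. ∎

## IV. Conclusion

In a planar network probed along consistent routes from its outer face, identifying $k$ congested links takes $\Omega(\min\{k\sqrt n,\ n/\log^2n\})$ paths. No choice of decoder or link weights avoids this cost. The proof uses only null vectors with entries $0$ and $\pm1$, so the cost remains even when all congested links have the same known delay.

The grid construction matches the dependence on $n$ up to logarithms, but the optimal power of $k$ is determined only to lie between $1$ and $10$. We also leave open whether $\ell_1$ minimization can achieve a comparable upper bound, and how far the range of Theorem 9 extends.
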